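# How Far Beyond the Structure Sheaf? The Sharp Cost of Cross-Frequency Leakage on t-Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning theory of Wang et al. for t-manifolds assumes that each output frequency depends only on the matching input frequency. We determine the cost of relaxing this assumption when the $c$ frequency slices are copies of one compact connected manifold. Suppose that the differential of the target is within $\varepsilon$ of a t-linear map in operator norm. We show that the worst uniform error of frequency-wise approximation is, up to universal constants, $\varepsilon\sqrt c$ times Talagrand's $\gamma_1$ functional of the slice, truncated at depth $\log_2c$. For regression from $n$ samples of energy $R^2$, the minimax risk has order $\varepsilon^2R^2\log^2L$, where $L=c/\max\{R^2,\log n\}$. This holds when $L$ exceeds a constant, $\varepsilon$ is below an explicit smoothness-dependent level, and $n$ lies between a polynomial in $c/\varepsilon$ and $e^{c/\log c}$. The lower bound applies to every estimator, even with noiseless labels.

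## 1 Introduction

The t-product [2] turns multiplication of tubes into separate multiplications at each frequency. Wang et al. [1] build a geometry on this algebra and prove regression rates on t-manifolds that have no curse of dimensionality in the number $c$ of channels. Their targets are sections of the structure sheaf, so the $k$-th output frequency is a function of the $k$-th input frequency alone. The tensor neural networks in their analysis have the same form.

Exact separation is fragile. An arbitrarily weak gain control shared by several frequencies destroys it. Remark 7 of [1] leaves targets outside the structure sheaf for future work, which raises two questions.

**(Q1)** *If the differential of a function is nearly t-linear, how close is the function to the structure sheaf?*

**(Q2)** *How well can such a function be learned, by frequency-wise models or by any other method?*

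Let the differential be within $\varepsilon$ of a t-linear map. Freezing all other inputs and bounding each output separately gives squared error $c\,\varepsilon^2R^2$ on data of energy $R^2$. We find the correct replacement for the factor $c$, on t-manifolds whose slices are copies of a compact connected manifold.

- **Geometry.** The best uniform stability constant is a truncated $\gamma_1$ functional of the slice, up to universal factors (Theorem 1). Per channel, it is bounded independently of $c$ for a fixed slice. For $p$-spheres it has order $\min\{p,\log c\}$.
- **Learning.** For $1\le R^2\le c/2$, a frequency-wise estimator pays only $\log^2(c/R^2)$ in place of $c$ (Theorem 2).
- **Limits.** For small $\varepsilon$ and large $L=c/\max\{R^2,\log n\}$, every estimator pays at least a constant times $\log^2L$. This is attained in the sample range stated above (Theorem 3).

Appendix A discusses related work. Appendices B and C contain the proofs.

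## 2 Approximate Sections of the Structure Sheaf

### 2.1 Preliminaries

Let $c\ge2$, and let $\mathbb K_c$ be the t-scalar ring of a real orthogonal transform $M$. Let $\mathcal N\subset\mathbb R^d$ be a compact connected smooth submanifold without boundary, of dimension $p\ge1$. We study the t-manifold
$$\mathcal M=\{x\in\mathbb K_c^d:[Mx]_k\in\mathcal N\text{ for all }k\}.$$
The t-circle and t-torus of [1] are examples.

Since $M$ is an isometry, we work in the transform domain and identify $\mathcal M$ with $\mathcal N^c$ and $\mathbb K_c$ with $\mathbb R^c$. Write $\varrho$ for geodesic distance, so that $\varrho(x,y)^2=\sum_k\varrho(x_k,y_k)^2$. For $S\subset[c]$, the vector $u_S$ is $u$ with its entries outside $S$ set to zero.

A map $g:\mathcal M\to\mathbb K_c$ is *frequency-wise* if each $g_k$ depends only on $x_k$. A linear map $T_x\mathcal M\to\mathbb K_c$ is $\mathbb K_c$-linear exactly when its $k$-th output depends only on the $k$-th tangent component.

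**Definition 1 (Leakage).** For a $C^1$ map $f:\mathcal M\to\mathbb K_c$, let
$$\lambda(f)=\sup_{x\in\mathcal M}\ \inf_{A\ \mathbb K_c\text{-linear}}\|df_x-A\|_{\rm op}.$$

If $x$ and $y$ agree on $S$, a minimizing geodesic between them is constant on $S$. Integrating along it gives
$$\|(f(x)-f(y))_S\|\le\lambda(f)\,\varrho(x,y).\tag{1}$$
In particular, $\lambda(f)=0$ if and only if $f$ is frequency-wise, which is the setting of [1].

### 2.2 The Stability Constant of a t-Manifold

We measure approximation error per channel:
$$\Lambda_c(\mathcal N)=\sup_{\lambda(f)\le1}\ \inf_{g\text{ frequency-wise}}\ \frac1{\sqrt c}\sup_{x\in\mathcal M}\|f(x)-g(x)\|.$$

**Definition 2 (Truncated chaining functional).** A *binary cover* of depth $J$ of a metric space $X$ is a family of nonempty sets $Q_w$, indexed by binary words of length at most $J$, with $Q_\emptyset=X$ and $Q_w=Q_{w0}\cup Q_{w1}$. Writing $v\preceq w$ when $v$ is a prefix of $w$, set
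$$\Gamma_J(X)=\inf_{(Q_w)}\ \max_{|w|=J}\ \sum_{v\preceq w}\operatorname{diam}Q_v .$$

This is Talagrand's $\gamma_1$ functional [5], written with one bit per level and stopped at depth $J$.

**Theorem 1 (Sharp stability).** *There is a universal $\kappa>0$ such that, for every $\mathcal N$ as above, every $c\ge2$ and $J=\lceil\log_2c\rceil$,*
$$\kappa\,\Gamma_J(\mathcal N)\le\Lambda_c(\mathcal N)\le2\,\Gamma_J(\mathcal N).$$
*The lower bound is witnessed by a smooth $f$, and it also holds in $L^2(\nu)$ for a finitely supported distribution $\nu$.*

The approximant in the upper bound is continuous. Theorem 1 therefore also gives the worst-case approximation error of frequency-wise ReLU networks of unrestricted size.

**Example 1.** A subset of $\mathbb R^d$ can be covered by $2^{O(d)}$ sets of half its diameter. Since geodesic and Euclidean distances on $\mathcal N$ are comparable, $\sup_c\Lambda_c(\mathcal N)<\infty$.

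For the unit sphere, the same argument gives $\Gamma_J(S^p)\le C\min\{p,J\}$. The sphere also contains $2^{\Omega(p)}$ points at mutual distance at least one, so the pigeonhole principle gives the reverse inequality. Hence $\Lambda_c(S^p)\asymp\min\{p,\log c\}$.

## 3 Learning Theory under Leakage

Fix $\beta\ge1$, $\sigma\ge0$ and a base point $z=(o,\dots,o)\in\mathcal M$. We observe $n\ge2$ independent pairs $(x,y)$, where $x\sim\nu$ and $y$ is $f(x)$ plus independent $N(0,\sigma^2I_c)$ noise.

A *slice restriction* of $f_k$ is the function of $x_k$ obtained by freezing the other inputs. Let $\mathcal F_\varepsilon$ consist of the $C^1$ maps with $\lambda(f)\le\varepsilon$ whose slice restrictions all extend to $\mathbb R^d$ with Hölder $C^\beta$ norm at most one. Let $\mathcal P_R$ consist of the distributions with $\mathbb E_\nu\varrho(x,z)^2\le R^2$. The frequencies may be dependent under $\nu$. The minimax risk is
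$$\mathfrak R=\inf_{\hat f}\ \sup_{f\in\mathcal F_\varepsilon,\ \nu\in\mathcal P_R}\mathbb E\|\hat f-f\|_{L^2(\nu)}^2 .$$
In this section and in Appendix C, positive constants depend only on $\mathcal N$, $\beta$ and $\sigma$.

**Theorem 2 (Frequency-wise learning).** *If $\varepsilon\ge0$ and $1\le R^2\le c/2$, a frequency-wise least squares estimator satisfies, for all $f\in\mathcal F_\varepsilon$ and $\nu\in\mathcal P_R$,*
$$\mathbb E\|\hat f-f\|_{L^2(\nu)}^2\le C\varepsilon^2R^2\log^2\frac c{R^2}+Cc\Big(\frac{\log n}n\Big)^{2\beta/(2\beta+p)} .$$

**Theorem 3 (Minimax risk).** *There are constants $L_0,\kappa,C$ with the following property. Let $0<\varepsilon\le1$ and $R\ge1$, and suppose that*
$$L:=\frac c{\max\{R^2,\log n\}}\ge L_0 .$$
*Put $a=\min\{1,R(c\log n)^{-1/4}\}$.*

1. *If $\varepsilon\log L\le\kappa a^{\beta-1}$, then $\mathfrak R\ge\kappa\,\varepsilon^2R^2\log^2L$. This holds even for $\sigma=0$ and a known $\nu$ supported in $\{\varrho(x,z)\le R\}$.*
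2. *If $(c/\varepsilon)^{4p+8}\le n\le e^{c/\log c}$, then $\mathfrak R\le C\varepsilon^2R^2\log^2L$. If also $n\le e^{\sqrt c}$, the estimator of Theorem 2 attains this bound.*

The condition in part 1 keeps the hard instances inside the Hölder ball. For $\beta=1$ it reads $\varepsilon\log L\le\kappa$.

## 4 Modeling Implications

Where both parts of Theorem 3 apply and $n\le e^{\sqrt c}$, allowing a model to mix frequencies improves the worst-case risk by at most a constant factor. This is so even though the target does mix them. The theorems also identify exactly how much leakage can be tolerated.

**Corollary 1 (Consistency threshold).** *Let $\beta=1$, $R=1$ and $c\to\infty$, with $c^{p+2}\le n\le e^{\sqrt c}$. Then $\mathfrak R\to0$ if and only if $\varepsilon\log c\to0$.*

*Proof.* Sufficiency follows from Theorem 2. For necessity, note that $\sqrt c\le L\le c$ and apply Theorem 3(1) with leakage $\min\{\varepsilon,\kappa/\log c\}$. ∎

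Thus no fixed positive leakage is harmless uniformly in the number of channels, even for data of unit energy.

## 5 Concluding Remarks

Approximate t-linearity can replace exact frequency separation, at the cost determined by Theorems 1 and 3. Our two-sided results concern identical slices and a known real orthogonal transform. The estimators are piecewise polynomial, and we do not analyze the training of networks. The minimax risk outside the ranges of Theorem 3 is left open.

## A Related Work

**Learning on t-manifolds.** Theorems 3 and 4 of [1], which adapt Jiao et al. [3], treat frequency-wise targets. Their approximate setting moves the inputs off the t-manifold but keeps the target frequency-wise. The second term in our Theorem 2 is the classical slice-wise rate, and we claim no novelty for it.

**Stability of algebraic structure.** Kalton and Peck [4] introduced the map $u\mapsto(u_k\log(|u_k|/\|u\|))_k$. It nearly commutes with coordinatewise multiplication, yet on $\ell_2^c$ its distance from linear maps has order $\log c$. Our use of the logarithm of a local energy comes from their construction. Their map gives no lower bound here, because on the unit ball it is within $1/e$ of the frequency-wise map $(u_k\log|u_k|)_k$. We must defeat nonlinear approximants and arbitrary estimators.

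Kleiner, Müller, Székelyhidi and Xie [8] study approximately split Sobolev maps on two factors. For independent inputs, $L^2$ approximation by functions of one coordinate is classically handled by the Efron–Stein inequality [9]. We know of no earlier sharp bound in the number of factors for uniform error or for dependent inputs.

**Chaining.** The duality between covers and packing trees is due to Talagrand [5]; see also Guédon and Zvavitch [6] and Borst et al. [7]. Lemma 3 is a truncated version of this duality, proved by their greedy method. What is new in Theorem 1 is that this functional governs leakage, from above and from below.

## B Theoretical Analysis for Stability

### B.1 General Strategy of the Proof

For the upper bound, we replace the inputs by random reference points along a binary cover. At each step a random set of coordinates stays fixed, and (1) controls all their outputs together. For the lower bound, we extract a packing tree and build a function that records how many inputs lie in each branch.

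### B.2 The Upper Bound

**Lemma 1 (Sampling inequality).** *Let $Y,Y'$ be random points of $\mathcal M$ that agree on a random set $T$. If $\Pr(k\in T)=s>0$ for every $k\in S$, then*
$$\sum_{k\in S}\big(\mathbb E[f_k(Y)-f_k(Y')\mid k\in T]\big)^2\le s^{-1}\lambda(f)^2\,\mathbb E\varrho(Y,Y')^2 .$$

*Proof.* By Jensen's inequality, the left side is at most $s^{-1}\mathbb E\|(f(Y)-f(Y'))_T\|^2$. Now apply (1). ∎

**Lemma 2 (Chaining).** $\Lambda_c(\mathcal N)\le2\Gamma_J(\mathcal N)$.

*Proof.* Let $\lambda(f)\le1$. Fix a binary cover of depth $J$ and put $\delta_v=\operatorname{diam}Q_v$. Choose a point $z_w\in Q_w$ for each word of length $J$. Give each $y\in\mathcal N$ an address $w(y)$ of length $J$ with $y\in Q_{w(y)}$. Let $W_1,\dots,W_c$ be independent uniform words of length $J$, and set
$$Z_j=z_{W_j},\qquad g_k(x_k)=\mathbb Ef_k(x_k,Z_{-k}).$$

Fix $x$. For a word $v$, define
$$S_v=\{j:v\preceq w(x_j)\},\qquad T_v=\{j\in S_v:v\preceq W_j\}.$$
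Let $Y^v$ equal $x$ on $T_v$ and $Z$ elsewhere, and put $F^v_k=\mathbb Ef_k(x_k,Y^v_{-k})$. Then $F^\emptyset=f(x)$.

Let $v'$ be a child of $v$. The points $Y^v$ and $Y^{v'}$ agree on $T_{v'}$ and differ only on $T_v$, where both have their coordinates in $Q_v$. Hence $\mathbb E\varrho(Y^v,Y^{v'})^2\le\delta_v^2\,2^{-|v|}|S_v|$. For $k\in S_{v'}$, independence gives
$$F_k^v-F_k^{v'}=\mathbb E[f_k(Y^v)-f_k(Y^{v'})\mid k\in T_{v'}].$$
Lemma 1 with $s=2^{-|v|-1}$ therefore yields $\|(F^v-F^{v'})_{S_{v'}}\|^2\le2\delta_v^2|S_v|$.

Put $E_v=\|(F^v-g(x))_{S_v}\|$. Since $S_v=S_{v0}\sqcup S_{v1}$,
$$E_v\le2\delta_v\sqrt{|S_v|}+\big(E_{v0}^2+E_{v1}^2\big)^{1/2}.$$
If $|v|=J$, then (1) gives $|F_k^v-g_k(x_k)|\le\delta_v\,\mathbb E\sqrt{|T_v|}\le\delta_v$, because $2^J\ge c$. Induction from the leaves now shows
$$E_v\le2\sqrt{|S_v|}\,\max_{w\succeq v,\ |w|=J}\ \sum_{v\preceq u\preceq w}\delta_u .$$
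Take $v=\emptyset$ and optimize over covers. ∎

### B.3 The Lower Bound

A *packing tree* is a finite rooted tree in which each node $v$ has a center $y_v\in\mathcal N$ and a scale $h_v>0$. The $N_v$ children of $v$ have scale $h_v/64$. Their centers lie within $h_v$ of $y_v$ and are pairwise more than $h_v/8$ apart. The *value* of the tree is the minimum, over root-to-leaf paths, of $\sum_vh_v\log N_v$, summed over the non-leaf nodes of the path.

For a non-root node $w$, call $\bar B(y_w,2h_w)$ its inner ball and $B(y_w,4h_w)$ its outer ball. Siblings have disjoint outer balls, and the outer ball of a child of $w$ lies in the inner ball of $w$. In particular, distinct leaves have distinct centers.

**Lemma 3 (Packing tree).** *There is a packing tree with at most $c$ leaves and value at least $\kappa\Gamma_J(\mathcal N)$, where $\kappa>0$ is universal.*

*Proof.* *Step 1: Reduction to $c$ points.* Choose a set $X$ of $c$ points successively, each as far as possible from the previous ones. Let $r$ be their minimum pairwise distance. Every point of $\mathcal N$ is within $r$ of $X$, so enlarging the sets of a cover gives
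$$\Gamma_J(\mathcal N)\le\Gamma_J(X)+2r(J+1).$$
Since $2^{J-1}<c$, every cover of $X$ has a set of depth $J-1$ containing two points. Thus $\Gamma_J(X)\ge rJ$, and $\Gamma_J(\mathcal N)\le5\Gamma_J(X)$.

*Step 2: Optimal trees.* Let $u_i=8^{-i}\operatorname{diam}X$. For $y\in X$, put $V_i(y)=0$ if $u_i<r$. Otherwise put
$$V_i(y)=\max_A\Big(u_i\log|A|+\min_{y'\in A}V_{i+2}(y')\Big),$$
where $A$ ranges over nonempty subsets of $X\cap\bar B(y,u_i)$ with pairwise distances greater than $u_{i+1}$.

Let $V$ be the largest value taken by $V_0$ or $V_1$. Unrolling the recursion gives a packing tree of value at least $V$ with centers in $X$. It has at most $c$ leaves. A pair of points realizing the diameter shows that $V\ge u_0\log2$.

*Step 3: Greedy partitions.* A level-$i$ cell is a set $Q\subset X\cap\bar B(y,u_i)$ with a designated center $y\in Q$. Start with $X$ at level zero. To split $Q$, choose $y_1\in Q$ maximizing $V_{i+2}$ and remove $Q_1=Q\cap\bar B(y_1,u_{i+1})$. Repeat on the remainder to obtain $y_2,Q_2$, and so on. The sets $Q_l$, with centers $y_l$, are the cells of level $i+1$.

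The set $\{y_1,\dots,y_l\}$ is admissible in the definition of $V_i(y)$, so
$$u_i\log l+\max_{Q_l}V_{i+2}\le V_i(y).$$
Follow the cells containing a given point. Write $y^{(i)}$ for their centers and $l_i$ for the index chosen when the level-$i$ cell is split. Since $y^{(i+2)}$ belongs to the level-$(i+1)$ cell,
$$u_i\log l_i\le V_i(y^{(i)})-V_{i+2}(y^{(i+2)}).$$
Summing gives $\sum_iu_i\log l_i\le2V$.

*Step 4: Binary encoding.* Encode each $l_i$ by the prefix-free Elias code of length $2\lfloor\log_2l_i\rfloor+1$. Concatenate these codes until $u_i<r$, when all cells are singletons, and then pad with zeros. Let $Q_w$ contain the points whose address begins with $w$. If it is empty, replace it by a one-point subset of its parent.

A prefix containing the codes of $l_0,\dots,l_{i-1}$ determines a level-$i$ cell, whose diameter is at most $2u_i$. Therefore
$$\Gamma_J(X)\le\max\sum_i2u_i(2\log_2l_i+1)\le CV,$$
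where the maximum is over the points of $X$. ∎

Fix this tree, and let $V$ now denote its value. For each non-root node $w$, choose a smooth $\phi_w:\mathcal N\to[0,1]$ that equals one on the inner ball, vanishes outside the outer ball, and satisfies $|\nabla\phi_w|\le1/h_w$. Define
$$m_w(x)=\sum_{j=1}^c\phi_w(x_j)^2,\qquad f_k(x)=\sum_wh_w\,\phi_w(x_k)\log(1+m_w(x)).\tag{2}$$

**Lemma 4 (Bounded leakage).** *The map (2) satisfies $\lambda(f)\le9$.*

*Proof.* Fix $x$, and put
$$P_w=\{j:\phi_w(x_j)=1\},\qquad T_w=\{j:0<\phi_w(x_j)<1\},\qquad\alpha_w=\sum_{j\in T_w}\phi_w(x_j)^2 .$$
Then $m_w=|P_w|+\alpha_w$, and $\nabla\phi_w(x_j)=0$ unless $j\in T_w$. If $w'$ is a strict descendant of $w$, then $P_{w'}\cup T_{w'}\subset P_w$. Incomparable nodes have disjoint supports. In particular, the sets $T_w$ are pairwise disjoint.

Differentiating the factors $\phi_w(x_k)$ in (2) gives a $\mathbb K_c$-linear map. The remaining part of $df_x$ is
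$$(Bv)_k=\sum_w\frac{2h_w\phi_w(x_k)}{1+m_w}\sum_{j\in T_w}\phi_w(x_j)\langle\nabla\phi_w(x_j),v_j\rangle .$$
For $b\in\mathbb R^c$, let $\bar b_w$ be the average of $|b_k|$ over $P_w$, or zero if $P_w$ is empty. Omit nodes with $m_w=0$. Disjointness of the $T_w$ and Cauchy–Schwarz give
$$\begin{aligned}\|B^*b\|^2&\le4\sum_w\frac{\alpha_w}{m_w^2}\Big(\sqrt{\alpha_w}\,\|b_{T_w}\|+|P_w|\bar b_w\Big)^2\\&\le8\|b\|^2+8\sum_w\omega_w\bar b_w^2,\end{aligned}$$
where $\omega_w=\min\{\alpha_w,|P_w|\}$.

The sum of $\omega_{w'}$ over $w$ and its descendants is at most $2|P_w|$. Indeed, the strict descendants have disjoint sets $T_{w'}\subset P_w$.

We finish with the usual proof of the Carleson embedding theorem. Let $b^*_j=\max\{\bar b_w:j\in P_w\}$, with an empty maximum equal to zero. The sets $P_w$ are nested or disjoint, so Doob's maximal inequality gives $\|b^*\|\le2\|b\|$. For $\tau>0$, the highest nodes with $\bar b_w>\tau$ have disjoint sets $P_w\subset\{b^*>\tau\}$. Hence
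$$\sum_{w:\,\bar b_w>\tau}\omega_w\le2\,|\{b^*>\tau\}|.$$
Integrating against $2\tau\,d\tau$ yields $\sum_w\omega_w\bar b_w^2\le8\|b\|^2$. Thus $\|B\|^2\le72$. ∎

### B.4 Final Proof of Theorem 1

The upper bound is Lemma 2. For the lower bound, descend the packing tree by choosing a uniform child at each step. Let $\mu(w)$ be the probability of visiting $w$, and let $Y$ be the center of the leaf reached.

Let $\nu_1$ be the law of $(Y,\dots,Y)$, and let $\nu_2$ be the law of $c$ independent copies of $Y$. They have the same marginals, so $\mathbb E_{\nu_1}g_k=\mathbb E_{\nu_2}g_k$ for every frequency-wise $g$.

At a leaf center, $\phi_w$ equals one for the nodes on its path and zero for all other nodes. Jensen's inequality therefore gives
$$\mathbb E_{\nu_1}f_k-\mathbb E_{\nu_2}f_k\ge\mathbb E\sum_{w\text{ on the path}}h_w\log\frac{1+c}{2+(c-1)\mu(w)} .\tag{3}$$
Every term is nonnegative. There are at most $c$ leaves, so with probability at least $1/2$ the leaf reached has mass at least $c^{-2}$.

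Consider a node $w$ on the path to such a leaf, whose parent $v$ has $N_v\ge2$. Put $\theta=\max\{\mu(w),1/c\}$. Then $\theta\le1/2$ and $\theta\le\mu(w)^{1/2}\le N_v^{-1/2}$. Moreover,
$$\frac{2+(c-1)\mu(w)}{1+c}\le\theta+\frac{2(1-\theta)}{1+c}\le\min\{5/6,\,3\theta\}\le\theta^{1/8}.$$
The last inequality follows by considering $\theta\le1/4$ and $\theta\ge1/4$ separately. The term of $w$ in (3) is thus at least $h_v\log N_v/1024$, and (3) is at least $V/2048$.

Let $\nu=(\nu_1+\nu_2)/2$. Then $\mathbb E_\nu|f_k-g_k|\ge V/4096$ for every $k$, so
$$\|f-g\|_{L^2(\nu)}\ge\sqrt c\,V/4096 .$$
Apply Lemmas 3 and 4 and replace $f$ by $f/9$. ∎

## C Theoretical Analysis for Learning

### C.1 General Strategy of the Proof

The upper bounds combine linear least squares with two approximation lemmas. The first adapts to the energy of the data. The second keeps interactions within blocks small enough to be learned. The lower bound hides an independent sign at each of $2n$ points, while keeping the leakage bounded on all of $\mathcal M$.

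### C.2 Approximation Lemmas

**Lemma 5 (Energy-adapted approximation).** *Let $1\le R^2\le c/2$. For every $C^1$ map $f$, there is a frequency-wise $g$, with each $g_k$ an average of slice restrictions of $f_k$, such that for all $x$,*
$$\|f(x)-g(x)\|\le C\lambda(f)\big(\varrho(x,z)\log(c/R^2)+R\big).$$

*Proof.* We may assume $\lambda(f)\le1$. Put $\eta=R/\sqrt c$. Let $Z_1,\dots,Z_c$ be independent, each equal to $o$ with probability $1-\eta^2$ and uniform on $\mathcal N$ otherwise. Set $g_k(x_k)=\mathbb Ef_k(x_k,Z_{-k})$.

Fix $x$. Independently over $j$, couple $Z_j$ with a uniform $U_j\in[0,1]$ so that $\varrho(x_j,Z_j)$ is the $U_j$-quantile of its own law. Let $Y^i_j=x_j$ if $U_j\le2^{-i}$, and $Y^i_j=Z_j$ otherwise. Put $F^i_k=\mathbb Ef_k(x_k,Y^i_{-k})$. Then $F^0=f(x)$ and $F^i\to g(x)$.

Lemma 1, with $T=\{j:U_j\le2^{-i-1}\}$, gives
$$\|F^i-F^{i+1}\|^2\le\sum_j\mathbb E\big[\varrho(x_j,Z_j)^2\,\big|\,2^{-i-1}<U_j\le2^{-i}\big].\tag{4}$$
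We bound the right side in three ranges. Let $I=(p+2)\log_2(1/\eta)$.

- For $i=0$, it is at most $2\sum_j\mathbb E\varrho(x_j,Z_j)^2\le2\varrho(x,z)^2+CR^2$.
- For $1\le i\le I$, it is at most $\varrho(x,z)^2$. The atom at $o$ has mass at least $1/2$, so $U_j\le1/2$ implies $\varrho(x_j,Z_j)\le\varrho(x_j,o)$.
- For $i>I$, use that a ball of radius $r$ has normalized volume at least $\min\{1,(r/C)^p\}$. Then $U_j\le2^{-i}$ implies $\varrho(x_j,Z_j)\le C(2^{-i}/\eta^2)^{1/p}=C\eta\,2^{-(i-I)/p}$. So (4) is at most $CR^2\,4^{-(i-I)/p}$.

Take square roots and sum over $i$. ∎

**Lemma 6 (Block approximation).** *For a partition $\mathcal B$ of $[c]$ into $q$ blocks, and $k\in B\in\mathcal B$, let $f^{\mathcal B}_k(x)$ be $f_k$ evaluated after resetting the coordinates outside $B$ to $o$. Then*
$$\|f(x)-f^{\mathcal B}(x)\|\le\lambda(f)\lceil\log_2q\rceil\,\varrho(x,z).$$

*Proof.* We can pass from $\{[c]\}$ to $\mathcal B$ in $\lceil\log_2q\rceil$ rounds, splitting each block into at most two parts per round. Suppose $B=B'\sqcup B''$ is split. By (1), the squared change on $B'$ is at most $\lambda(f)^2\sum_{j\in B''}\varrho(x_j,o)^2$, and symmetrically on $B''$. Summing over blocks bounds the change in one round by $\lambda(f)\varrho(x,z)$. ∎

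### C.3 Final Proofs of Theorem 2 and Theorem 3(2)

We use the following result [10, Theorem 11.3]. Suppose a regression function is bounded by one and the conditional noise variance is at most $\sigma^2$. Least squares over a linear space of dimension $K$, truncated to $[-1,1]$, then has expected squared $L^2(\nu)$ error at most
$$C\max\{\sigma^2,1\}\frac{K(1+\log n)}n+8\inf_g\|g-f\|_{L^2(\nu)}^2,$$
where $g$ ranges over the space. We apply this to each output channel.

For $h\le1$, let $\mathcal V_h$ consist of the functions on $\mathcal N$ that are polynomials of degree less than $\beta$ on each cube of an ambient grid of side $h$. Its dimension is at most $Ch^{-p}$. By Taylor's theorem, every slice restriction is within $Ch^\beta$ of $\mathcal V_h$ in uniform norm. By convexity, so is every average of slice restrictions.

**Proof of Theorem 2.** For channel $k$, use $\mathcal V_h$ in the variable $x_k$. Comparing with the function of Lemma 5 bounds the total risk by
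$$C\varepsilon^2R^2\log^2(c/R^2)+Cch^{2\beta}+Cch^{-p}\frac{\log n}n .$$
Choose $h=(\log n/n)^{1/(2\beta+p)}$. ∎

**Proof of Theorem 3(2).** Take $L_0\ge2$. Since $n\ge(c/\varepsilon)^{4p+8}$, the second term in Theorem 2 is at most $Cc\,n^{-1/(p+2)}\le C\varepsilon^2$. If $R^2\ge\log n$ or $n\le e^{\sqrt c}$, then $\log(c/R^2)\le2\log L$, and Theorem 2 proves the claim.

It remains to treat $R^2<\log n$, where $L=c/\log n\ge\log c$. Let $\pi$ round points of $\mathcal N$ to a $1/c$-net of size at most $(C_1c)^p$, with $C_1\ge1$. Put
$$s=\Big\lceil\frac{\log n}{2p\log(C_1c)}\Big\rceil,\qquad h=(\varepsilon/\sqrt c)^{1/\beta}.$$
Partition $[c]$ into $q=\lceil c/s\rceil$ blocks of size at most $s$. Then $q\le CL\log c\le CL^2$.

For $k\in B$, use the functions that belong to $\mathcal V_h$ in $x_k$ for each value of $(\pi(x_j))_{j\in B\setminus\{k\}}$. This linear space has dimension at most $C\sqrt n\,h^{-p}$.

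By (1), rounding these coordinates changes $f_k^{\mathcal B}$ by at most $\varepsilon/\sqrt c$. After rounding, it is a slice restriction for each value of the rounded coordinates. Lemma 6 therefore bounds the total risk by
$$C\varepsilon^2R^2\log^2L+C\varepsilon^2+Cc\,h^{-p}\frac{\log n}{\sqrt n}.$$
The last term is at most $C\varepsilon^2$, since $n^{1/4}\ge(c/\varepsilon)^{p+2}$. ∎

### C.4 Final Proof of Theorem 3(1)

Put
$$m_0=\max\{R^2,\sqrt{c\log n}\},\qquad m=\lfloor m_0\rfloor,\qquad t=\frac{8m_0^2}c,\qquad\delta=6\sqrt{\frac{m_0}c}.$$
Then $a=R/\sqrt{m_0}$, $m\ge m_0/2$, $t\ge8\log n$ and $\delta^2m\ge2t$. Also, $6L^{-1/2}\le\delta\le6L^{-1/4}$.

Fix a smooth $\Psi$ that vanishes on $(-\infty,0]$, with $0\le\Psi'\le1$ everywhere and $\Psi'=1$ on $[1,\infty)$. For $L_0$ large enough, $\delta<1$ and
$$H:=\Psi\big(\log\tfrac1{2\delta}\big)\quad\text{satisfies}\quad H\ge1,\quad H\asymp\log L.$$

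**Step 1: Nearly disjoint frequency bands.** Two independent uniform $m$-subsets of $[c]$ have at least $j=\lceil t\rceil$ common elements with probability at most
$$\binom mj\Big(\frac mc\Big)^j\le\Big(\frac{em^2}{cj}\Big)^j\le e^{-j}\le n^{-8}.$$
A union bound gives $m$-subsets $S_1,\dots,S_{2n}$ whose pairwise intersections have size at most $t$.

**Step 2: A family of gain controls.** For $u\in[0,1]^c$ and signs $\xi\in\{\pm1\}^{2n}$, define
$$\ell_i(u)=\log\frac{\|u_{S_i}\|^2}{\delta(m+\|u\|^2)},\qquad G_k(u)=\sum_{i:\,k\in S_i}\xi_i\Psi(\ell_i(u)),$$
$$F_k(u)=u_k\,H\tanh\big(G_k(u)/H\big).$$
With the convention $\Psi(-\infty)=0$, these define smooth maps $G$ and $F$.

Call $i$ *active* at $u$ if $\ell_i(u)>0$. Suppose there are $q$ active indices, and put $e_i=u_{S_i}/\|u_{S_i}\|$ for each of them. For distinct active indices,
$$0\le\langle e_i,e_{i'}\rangle\le\frac t{\delta m}\le\frac\delta2 .$$
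Their Gram matrix thus has norm at most $1+q\delta/2$. Summing over active indices,
$$q\delta(m+\|u\|^2)\le\sum_i\|u_{S_i}\|^2=\sum_i\langle e_i,u\rangle^2\le(1+q\delta/2)\|u\|^2 .$$
Consequently $q\le2/\delta$, the Gram matrix has norm at most $2$, and $\sum_i\|u_{S_i}\|^2\le2\|u\|^2$.

**Step 3: Leakage.** The Jacobian of $F$ is a diagonal matrix plus $DB$. Here $D$ is diagonal with entries in $[0,1]$, and
$$B=2\sum_{i\text{ active}}\xi_i\Psi'(\ell_i)\,e_ie_i^\top-\frac2{m+\|u\|^2}\Big(\sum_{i\text{ active}}\xi_i\Psi'(\ell_i)\,u_{S_i}\Big)u^\top .$$
By Step 2, the first term has norm at most $4$, and the vector in parentheses has norm at most $2\|u\|$. Hence $\|DB\|\le8$ for all $u$ and $\xi$.

**Step 4: Smoothness.** If $i$ is active, both $\|u_{S_i}\|^2$ and $m+\|u\|^2$ are at least $\delta m\ge1$. So for $j\ge1$,
$$|\partial_{u_k}^j\Psi(\ell_i)|\le C_j/(\delta m).$$
These derivatives vanish for inactive $i$. Summing over at most $2/\delta$ indices and using $\delta^2m\ge1$ gives $|\partial^j_{u_k}G_k|\le C_j$. It follows that $|\partial^j_{u_k}F_k|\le C_jH$ for every $j\ge0$.

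**Step 5: Transfer to the t-manifold.** Since $a\le1$, there is $o_a\in\mathcal N$ with $\varrho(o,o_a)\le a$ and $|o_a-o|\ge a/C$. Choose a smooth $\phi:\mathbb R^d\to[0,1]$ with $\phi(o)=0$, $\phi(o_a)=1$ and $\|D^j\phi\|\le C_ja^{-j}$. Set
$$f^\xi(x)=\kappa_1\varepsilon a\,F(\phi(x_1),\dots,\phi(x_c)).$$
The differential of $x\mapsto(\phi(x_k))_k$ is $\mathbb K_c$-linear with norm at most $C/a$. By Step 3, $\lambda(f^\xi)\le\varepsilon$ if $\kappa_1$ is small enough.

By Step 4, the slice restrictions have $C^\beta$ norm at most $C\varepsilon a^{1-\beta}\log L$. This is at most one by hypothesis, once $\kappa$ is small enough. Thus $f^\xi\in\mathcal F_\varepsilon$ for all $\xi$.

**Step 6: Unobserved signs.** Let $x^{(i)}$ equal $o_a$ on $S_i$ and $o$ elsewhere. Then $\varrho(x^{(i)},z)\le a\sqrt m\le R$. At this point $u=\mathbf 1_{S_i}$, so $\ell_i=\log\frac1{2\delta}$. Every other index is inactive, because $t<2\delta m$. Therefore
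$$f^\xi(x^{(i)})=\xi_iv_i,\qquad v_i=\kappa_1\varepsilon aH\tanh(1)\,\mathbf 1_{S_i},\qquad\|v_i\|\ge\kappa_2\,\varepsilon R\log L .$$

Let $\nu$ be uniform on these $2n$ points, and draw the signs independently and uniformly. At least $n$ of the points do not occur in the sample. The sign at such a point is independent of the data, so any estimator has expected squared error at least $\|v_i\|^2$ there. The Bayes risk, and hence $\mathfrak R$, is at least $\tfrac12\kappa_2^2\varepsilon^2R^2\log^2L$. ∎
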